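# The Price of Adapting to the Best Stage in Contextual Funnel Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a funnel bandit, users drop off in stages that report after increasing delays, so a bad arm can be recognized long before any conversion. Without contexts, a single algorithm pays only for the delay of the stage that exposes the bad arms, and it need not know that stage. Potluru, Kveton, Shah, and Veloso asked for a contextual version of this result and for lower bounds. We address both questions by characterizing, for general model classes, which regret guarantees can be met at the different stages simultaneously. The answer is given by a tree dimension with asymmetric costs. It implies that a class that is learnable online admits adaptation to the best stage if and only if a one-sided eluder dimension is finite at every scale. Adaptation can force linear regret even for a class of $n+2$ models over $n$ rounds. For linear models, it raises the cost of a delay $w$ from $\sqrt d\,w$ to $dw$, and we find the whole trade-off between these extremes up to logarithmic factors. The obstruction disappears when users are i.i.d.

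## 1 INTRODUCTION

In a *contextual bandit*, an *agent* sees the features of a user, pulls an *arm*, and earns a reward. In a *funnel bandit* [19], the reward is a conversion at the end of several *stages*, and the agent learns after $w_j$ rounds whether the user survived stage $j$. Consider a subscription offer. If it keeps fewer users for one week than another offer keeps for a year, then it is suboptimal, and waiting a year is unnecessary. We say that the first week *exposes* it.

The agent does not know which stage exposes the bad arms. With $K$ arms and no contexts, this does not matter, because FunUCB [19] meets the guarantees of all stages at once. We ask when this remains possible with contexts, and what it costs otherwise. Give each stage a *budget* $B_j$, the regret allowed on instances exposed at stage $j$. Our results are as follows.

- **The achievable budgets.** We define a dimension $D(\lambda,m)$ of the model class. Budgets $B_1\le\dots\le B_L$ above the usual no-delay regret bound are achievable over $n$ rounds essentially if and only if
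$$B_j\gtrsim w_j\,D(B_j/B_1,\ n/w_j)\quad\text{for every stage } j .$$
The two directions (Theorems 4 and 5) differ by a factor $O(L)$ and in a tolerance parameter of $D$. The tolerance vanishes for every online learnable class when delays are proportional to $n$. For linear and binary classes, it is harmless already for delays of order $\sqrt n$, up to class-dependent and logarithmic factors.
- **A dichotomy.** If the exposing stage is known, every online learnable class has regret $o(n)$ when $w_j=o(n)$. If it is unknown, this holds exactly when a one-sided eluder dimension is finite (Theorem 8). This condition is familiar as a sufficient one for optimism to work. In a funnel it is necessary for every algorithm.
- **Stationary users.** With i.i.d. contexts, every finite class $\mathcal F$ admits budgets $\tilde O(\sqrt{KLn\log|\mathcal F|})+Kw_j$ for all stages at once (Theorem 9).

## 2 SETTING

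There are $n$ rounds, $K\ge2$ arms numbered $0,\dots,K-1$, and $L$ stages with known integer delays $1\le w_1\le\dots\le w_L\le n$. The agent knows a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$. It contains the constant $1$, which describes a stage where nobody drops off.

User $t$ arrives with context $x_t=(c_t,z_{1,t},\dots,z_{K-1,t})\in[0,1]\times\mathcal Z^{K-1}$, which may depend on all earlier rounds. Under arm $i$, the user is active through stage $j$ with probability
$$\mu_{i,j,t}=f_j(z_{i,t})\quad(i\ge1),\qquad \mu_{0,j,t}=c_t ,$$
where $f_1\ge\dots\ge f_L$ are unknown members of $\mathcal F$. Arm $0$ is a *default arm* with known activity, such as an incumbent campaign. The agent pulls arm $I_t$. Given the past, $x_t$, and $I_t$, the activity indicators $Y_{1,t}\ge\dots\ge Y_{L,t}$ are Bernoulli with means $\mu_{I_t,j,t}$. The agent sees $Y_{j,t}$ at the start of round $t+w_j$.

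The user converts with probability $\mu_{i,t}\le\mu_{i,L,t}$, and there is no feedback beyond the $L$ stages. In [19], equality holds. Allowing inequality adds a final stage whose delay exceeds the horizon, which is the case where independence of the total delay matters most.

*Regret:* Let $\mu^*_t=\max_i\mu_{i,t}$, $\Delta_{i,t}=\mu_t^*-\mu_{i,t}$, and $\Delta_{i,j,t}=(\mu^*_t-\mu_{i,j,t})_+$. The last quantity is the stage gap of [19]. The *regret* and the *stage-$j$ regret* are
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t,t},\qquad R_j(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t,j,t}.$$
An instance is *exposed at stage $j$* if $\Delta_{i,j,t}=\Delta_{i,t}$ for all $i$ and $t$. Then $R(n)=R_j(n)$, although optimal arms may keep losing users after stage $j$. Stage regrets also control all other instances, because for every $j$ and $\kappa\ge1$,
$$R(n)\le\kappa R_j(n)+\mathbb E\sum_t\max_i\,(\Delta_{i,t}-\kappa\Delta_{i,j,t}).\tag{1}$$

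Budgets $1\le B_1\le\dots\le B_L$ are *achievable* if one algorithm has $R(n)\le B_j$ for every $j$ and every instance exposed at stage $j$. Without contexts, the proof of Theorem 2 in [19] gives $R_j(n)=O(\sqrt{Kn\log n}+Kw_j+KL)$ for all $j$ at once.

*Regression:* As in [7], we fix a deterministic online regression algorithm with predictions in $[0,1]$. On any sequence of at most $n$ examples in $\mathcal Z\times[0,1]$, its square loss exceeds that of any $f\in\mathcal F$ by at most $\rho(n)\ge 0$. One can take $\rho(n)=O(\log|\mathcal F|)$ for finite classes and $\rho(n)=O(d\log n)$ for bounded linear ones [4]. The class is *online learnable* if one can take $\rho(n)=o(n)$. Let
$$\beta=3\rho(n)+3\log(2Ln),\qquad S=\sqrt{Kn\beta}.$$
Thus $S$ is the usual regret bound without delays.

## 3 FUNNEL ALGORITHMS

An index that is too high at stage $j$ makes the agent pull a bad arm, which is charged to $B_j$. An index that is too low makes it abandon a good arm, possibly for one that stage 1 has already exposed. This is charged to $B_1$. So underestimates should cost $B_j/B_1$ times more than overestimates.

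### 3.1 The Trade-off Dimension

Fix $\lambda\ge1$, a depth $m$, and a tolerance $\eta\ge0$. Let
$$\ell_\lambda(u,y)=(u-y)_++\lambda(y-u)_+ .$$
A sequence of examples $(z_s,y_s)\in\mathcal Z\times[0,1]$ is *consistent* if $\sum_s|y_s-f(z_s)|\le\eta$ for some $f\in\mathcal F$.

A *tree* is a complete binary tree in which each internal node has a point $z$ and labels $y^-\le y^+$ in $[0,1]$. The *gap* of the node is $y^+-y^-$. A path either steps *down*, producing the example $(z,y^-)$ and paying the gap, or steps *up*, producing $(z,y^+)$ and paying $\lambda$ times the gap. The *value* of a tree is the cost of its cheapest root-to-leaf path. Define
$$D(\lambda,m,\eta)=\sup\{\text{value of a depth-}m\text{ tree whose paths are all consistent}\},$$
and let $D(\lambda,m)=\inf_{\eta>0}D(\lambda,m,\eta)$.

For a consistent sequence $h$ of length $r\le m$, let $\Phi(h)$ be the supremum of the values of depth-$(m-r)$ trees such that $h$ followed by any path is consistent. Such trees exist, because zero gaps are allowed. We have $0\le\Phi\le m$ and $\Phi(\emptyset)=D(\lambda,m,\eta)$. For $r<m$, let
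$$u(h,z)=\sup_y\Big(y-\frac{\Phi(h)-\Phi(h,(z,y))}{\lambda}\Big)_+,\tag{2}$$
where $y$ ranges over the labels that keep $h,(z,y)$ consistent. For inconsistent $h$, let $u(h,z)=1$.

### 3.2 Algorithm FunTree

We first adapt (2) to a delay $w$, with $m=\lfloor n/w\rfloor$. Suppose that each round $s$ produces at most one example, available from round $s+w$ on. Split time into blocks of $w$ rounds, padding the last block with empty rounds. A *thread* picks one round from each block, uniformly and independently. For $t$ in block $b$, let $h_t$ list, in order, the examples that the thread picks in blocks $b-2,b-4,\dots$. All of them are available in round $t$. There are at most $m+1$ blocks, so $h_t$ has length at most $m-1$. The *median predictor* $u_t(z)$ is a median of $u(h_t,z)$ over the random thread. It is a deterministic function of the available examples.

**Algorithm 1: FunTree**

Given the budgets, set $\lambda_j=B_j/B_1$, $m_j=\lfloor n/w_j\rfloor$, $\eta_j=56S/w_j$, and $\gamma=Kn/B_1$. Stage $j$ has its own regression algorithm and its own median predictor with parameters $(\lambda_j,m_j,\eta_j,w_j)$. In round $t$:

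1. *Process feedback.* For each $j$ with $s=t-w_j\ge1$:
   - Let $y_{i,j,s}$ be the current stage-$j$ regression prediction at $z_{i,s}$, and let $y_{0,j,s}=c_s$.
   - Call arm $i$ a *candidate* if $i=I_s$ or $y_{i,j,s}-U_{i,j,s}\ge g_{i,s}/2$.
   - Select a candidate $i$ that maximizes $\ell_{\lambda_j}(U_{i,j,s},y_{i,j,s})$, and denote the maximum by $\ell_{j,s}$. If $i\ne0$, give $(z_{i,s},y_{i,j,s})$ to the median predictor as the example of round $s$.
   - If $I_s\neq0$, give $(z_{I_s,s},Y_{j,s})$ to the regression algorithm.
2. *Compute indices.* Let $U_{i,j,t}$ be the stage-$j$ median prediction at $z_{i,t}$, and let $U_{0,j,t}=c_t$. Set $U_{i,t}=\min_jU_{i,j,t}$, $U^*_t=\max_iU_{i,t}$, and $g_{i,t}=U_t^*-U_{i,t}$.
3. *Pull an arm.* Fix one arm with $g_{i,t}=0$. Pull each other arm with probability $p_{i,t}=1/(K+\gamma g_{i,t})$, and the fixed arm with the remaining probability.

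The minimum over stages comes from FunUCB. Step 3 is inverse gap weighting [1, 7], and it gives
$$1/p_{i,t}\le K+\gamma g_{i,t},\qquad \sum_ip_{i,t}g_{i,t}\le K/\gamma.\tag{3}$$
Regression is inaccurate on rarely pulled arms. The candidate rule uses such an arm only when its apparent underestimate is large enough to pay for this inaccuracy.

### 3.3 Algorithm FunCount

For i.i.d. contexts and finite $\mathcal F$, we combine FunUCB with the counterfactual counts of [24].

**Algorithm 2: FunCount**

Fix $\tau>0$. In round $t$:

1. For each $j$, fit $f_j$ by least squares over $\mathcal F$ on the non-default pulls in rounds $s\le t-w_j$. Let $\hat\mu_{i,j,t}(x)$ be the resulting estimate for arm $i$ in context $x$. It is exact for arm $0$.
2. Let $N_{i,j,t}(x)=|\{s\le t-w_j:\pi_s(x)=i\}|$. With $\tau/0=\infty$, define
$$\pi_t(x)=\arg\max_i\min_j\big(\hat\mu_{i,j,t}(x)+\tau/N_{i,j,t}(x)\big).$$
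3. Pull $\pi_t(x_t)$.

## 4 ANALYSIS

### 4.1 Upper Bound

The first lemma adapts the standard optimal algorithm for online regression [2, 17] to our loss.

**Lemma 1.** *(a) If $h,(z,y)$ is consistent and has length at most $m$, then $\ell_\lambda(u(h,z),y)\le\Phi(h)-\Phi(h,(z,y))$.*

*(b) If a deterministic online predictor has total loss at most $V$ on every consistent sequence of length $m$, then $D(\lambda,m,\eta)\le2V$.*

*Proof.* (a) Write $\delta(y)=\Phi(h)-\Phi(h,(z,y))$. Take labels $y\le y'$ that both keep $h$ consistent, and join trees for the two extensions under a root $(z,y,y')$. This gives
$$\Phi(h)\ge\min\{y'-y+\Phi(h,(z,y)),\ \lambda(y'-y)+\Phi(h,(z,y'))\}.$$
The case $y=y'$ shows that $\delta\ge0$. In general, we get $y'-y\le\max\{\delta(y),\delta(y')/\lambda\}$. Hence $y'-\delta(y')/\lambda\le y+\delta(y)$, and this is trivial for $y'<y$. By (2),
$$y-\delta(y)/\lambda\le u(h,z)\le y+\delta(y),$$
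which is the claim.

(b) Run the predictor along any tree with consistent paths. Step down if the prediction is at least the midpoint of the labels, and up otherwise. Each step costs at most twice the loss. □

The next lemma holds for every realized sequence of examples, so the examples may be chosen adaptively.

**Lemma 2.** *Let $\eta>0$ and $f\in\mathcal F$. Let $\epsilon_t=|y_t-f(z_t)|$ be the error of the example of round $t$. Rounds without an example have zero error and zero loss. If $T\le n$ and $\sum_{t<T}\epsilon_t\le w\eta/8$, then*
$$\sum_{t\le T}\ell_\lambda(u_t(z_t),y_t)\le8wD(\lambda,m,\eta)+\lambda\sum_{t\le T}\epsilon_t .$$

*Proof.* All probabilities refer to the thread. Call $h_t$ *clean* if its errors sum to at most $\eta/2$. For $t\le T$, the expected sum is at most $\eta/8$, so $h_t$ is clean with probability at least $3/4$. Let $\tilde y_t=y_t$ if $\epsilon_t\le\eta/2$, and $\tilde y_t=f(z_t)$ otherwise. If $h_t$ is clean, then $h_t,(z_t,\tilde y_t)$ is consistent.

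The loss $\ell_\lambda(\cdot,\tilde y_t)$ increases away from $\tilde y_t$ on both sides. So with probability at least $1/2$, the prediction $u(h_t,z_t)$ has at least the loss of the median. With probability at least $1/4$, this happens and $h_t$ is clean. Therefore
$$\ell_\lambda(u_t(z_t),\tilde y_t)\le4\,\mathbb E\,Q_t,\qquad Q_t=\mathbb 1\{h_t\text{ clean}\}\,\ell_\lambda(u(h_t,z_t),\tilde y_t).$$
The thread picks $t$ with probability $1/w$, independently of $h_t$. Thus
$$\sum_{t\le T}\mathbb E\,Q_t=w\,\mathbb E\sum_{\text{picked }t\le T}Q_t .$$

Fix a thread and a parity of blocks. The picked examples with clean histories form an initial segment. All but possibly the last have $\tilde y_t=y_t$, since otherwise the next history would not be clean. By Lemma 1(a), their losses telescope to at most $\Phi(\emptyset)$. The two parities give
$$\sum_{t\le T}\ell_\lambda(u_t(z_t),\tilde y_t)\le8wD(\lambda,m,\eta).$$
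Replacing $\tilde y_t$ by $y_t$ adds at most $\lambda\epsilon_t$. □

Let $e_{i,j,t}=|y_{i,j,t}-\mu_{i,j,t}|$. The quantities $y_{i,j,t}$ and $\ell_{j,t}$ are defined for all $t\le n$, even if the agent would compute them only after the horizon.

**Lemma 3.** *With probability at least $1-1/n$, for all $j$,*
$$\sum_te_{I_t,j,t}^2\le\beta\qquad\text{and}\qquad\sum_t\sum_ip_{i,t}e_{i,j,t}^2\le\beta .$$

*Proof.* Let $Y\sim\mathrm{Ber}(\mu)$, $y\in[0,1]$, and $X=(y-Y)^2-(\mu-Y)^2$. Then $X=(y-\mu)^2-2(y-\mu)(Y-\mu)$, so Hoeffding's lemma gives
$$\mathbb E\exp(-X)\le\exp(-(y-\mu)^2/2)\le1-(y-\mu)^2/3.\tag{4}$$
Fix $j$, and let $X_t$ be this variable for $y_{I_t,j,t}$ and $Y_{j,t}$. It vanishes when $I_t=0$, so $\sum_tX_t\le\rho(n)$. Both $p_{i,t}$ and $y_{i,j,t}$ are determined by $x_t$ and the earlier rounds, including their unreported outcomes. By (4), $\exp\sum_{s\le t}(v_s/3-X_s)$ is a supermartingale, both for $v_s=e^2_{I_s,j,s}$ and for $v_s=\sum_ip_{i,s}e^2_{i,j,s}$. Apply Markov's inequality at level $2Ln$ to each of these $2L$ processes. □

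**Theorem 4.** *Suppose that $S\le B_1\le\dots\le B_L$ and*
$$B_j\ge w_j\,D\big(B_j/B_1,\ m_j,\ 56S/w_j\big)\quad\text{for all }j.$$
*Then, on every instance and for all $j$ simultaneously, FunTree has*
$$R_j(n)\le15B_j+19LB_1 .$$
*In particular, the budgets $34LB_j$ are achievable.*

*Proof.* We work on the event of Lemma 3.

*Step 1: losses and label errors control each other.* Fix $j$. Let $\Lambda_T=\sum_{t\le T}\ell_{j,t}/B_j$. Let $E_T$ be the total error, relative to $f_j$, of the stage-$j$ examples of rounds $t\le T$.

The rounds where the selected arm is $I_t$ contribute at most $\sqrt{n\beta}\le S$ to $E_T$. In any other round, the selected arm $i$ has $g_{i,t}\le2\ell_{j,t}/\lambda_j$ by the candidate rule. By Cauchy–Schwarz and (3), these rounds contribute at most
$$\Big(\beta\sum_{t\le T}\big(K+2\gamma\ell_{j,t}/\lambda_j\big)\Big)^{1/2}=S\sqrt{1+2\Lambda_T}.$$
So for every $T$,
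$$E_T\le S\big(1+\sqrt{1+2\Lambda_T}\big).\tag{5}$$

We show by induction that $E_T\le7S$ and $\Lambda_T\le15$. Both are zero for $T=0$. If $E_{T-1}\le7S=w_j\eta_j/8$, then Lemma 2 and the assumption on $B_j$ give $\Lambda_T\le8+E_T/B_1$. By (5) and $S\le B_1$,
$$\Lambda_T\le9+\sqrt{1+2\Lambda_T}.$$
This forces $\Lambda_T\le15$, and then (5) gives $E_T\le(1+\sqrt{31})S\le7S$. We conclude that
$$\sum_{t\le n}\ell_{j,t}\le15B_j\quad\text{for all }j.\tag{6}$$

*Step 2: the largest index is nearly optimistic.* Let $i$ be optimal in round $t$, and let stage $k$ attain $U_{i,t}=U_{i,k,t}$. The funnel gives $\mu_t^*\le\mu_{i,k,t}\le y_{i,k,t}+e_{i,k,t}$. Hence
$$\mu_t^*-U_t^*\le\big(y_{i,k,t}-U_{i,k,t}-g_{i,t}/2\big)+\big(e_{i,k,t}-g_{i,t}/2\big).$$
If the first term is positive, then $i$ is a candidate at stage $k$. So this term is at most $\ell_{k,t}/\lambda_k$. For the second term, use $e\le\gamma pe^2/2+1/(2\gamma p)$ and (3). We get
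$$\mu_t^*-U_t^*\le\frac K{2\gamma}+\sum_{k=1}^L\Big(\frac{\ell_{k,t}}{\lambda_k}+\frac\gamma2\sum_ip_{i,t}e_{i,k,t}^2\Big).\tag{7}$$

*Step 3: the pulled arm.* Arm $I_t$ is a candidate at every stage, so
$$U_t^*-\mu_{I_t,j,t}\le g_{I_t,t}+U_{I_t,j,t}-\mu_{I_t,j,t}\le g_{I_t,t}+\ell_{j,t}+e_{I_t,j,t}.\tag{8}$$

The right sides of (7) and (8) are nonnegative, so their sum bounds $\Delta_{I_t,j,t}$. We have $nK/\gamma=B_1$ and $\gamma\beta=S^2/B_1\le B_1$. By (6), the right side of (7) sums over $t$ to at most $B_1/2+15LB_1+LB_1/2$. The last two terms of (8) sum to at most $15B_j+B_1$. By (3), $\mathbb E\sum_tg_{I_t,t}\le B_1$. The failure event of Lemma 3 adds at most $1\le B_1$. The total is at most $15B_j+(15.5L+3.5)B_1$. □

### 4.2 Lower Bound

The lower bound concerns the true regret and uses contexts that are fixed in advance.

**Theorem 5.** *For every class $\mathcal F$, achievable budgets satisfy*
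$$B_j\ge\frac{w_j}{17}\,D\Big(B_j/B_1,\ m_j,\ \frac1{4w_j}\Big)\quad\text{for all }j.$$
*The same holds if some algorithm has $R_j(n)\le B_j$ for all $j$ on all instances with $\mu_{i,t}=\mu_{i,L,t}$.*

*Proof.* Fix the algorithm and $j$. Write $w=w_j$, $m=m_j$, $\lambda=B_j/B_1$, and $\eta=1/(4w)$. Take a depth-$m$ tree with consistent paths.

*Step 1: choosing a path.* We build a path and a reference process together. In block $b\le m$ of $w$ rounds, let the current node be $(z_b,y_b^-,y_b^+)$. All non-default arms have feature $z_b$. The default arm has activity $c_b=(y_b^-+y_b^+)/2$, and one coin decides all its stages. Under a non-default arm, the user passes all stages before $j$, and one $\mathrm{Ber}(y_b)$ coin decides stages $j,\dots,L$. The label $y_b\in\{y_b^-,y_b^+\}$ is chosen as follows.

No $\mathrm{Ber}(y_b)$ coin is reported before block $b$ ends. So the expected fraction $q_b$ of non-default pulls in the block does not depend on $y_b$. Step down if $q_b\ge1/2$, and up otherwise. This defines a deterministic path. Let $G^-$ and $G^+$ be the sums of the gaps at its down and up steps. Any rounds after block $m$ repeat the last context.

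*Step 2: realizing the path.* Choose $f\in\mathcal F$ such that the errors $\epsilon_b=|y_b-f(z_b)|$ sum to at most $\eta$. Keep the contexts, and set $f_k=1$ for $k<j$ and $f_k=f$ for $k\ge j$. Over the $m$ blocks, this process can be coupled with the reference process so that they differ with probability at most $w\eta=1/4$. So in expectation, the agent makes at least $w/4$ non-default pulls in every down block, and at least $w/4$ default pulls in every up block.

*Step 3: two instances with the same feedback.* In both instances, the non-default arms convert with probability $f(z_b)$.

In the first, the default arm converts with probability $c_b$. Nobody drops off after stage $j$, so this instance is exposed at stage $j$. A non-default pull in a down block costs at least half the gap minus $\epsilon_b$. Hence
$$B_j\ge\tfrac w4\,(G^-/2-\eta).$$

In the second, the default arm converts with probability $\min\{c_b,f(z_b)\}$. Now the non-default arms are always optimal. The gap of the default arm is $(f(z_b)-c_b)_+$, which equals its stage-1 gap. So this instance is exposed at stage 1, and the up blocks give
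$$B_1\ge\tfrac w4\,(G^+/2-\eta).$$

Since $w\eta=1/4$ and the budgets are at least 1, we have $wG^-\le8.5B_j$ and $wG^+\le8.5B_1$. So the value of the tree is at most $G^-+\lambda G^+\le17B_j/w$.

For the last claim, note that the first instance has $\mu_{i,t}=\mu_{i,L,t}$. Its stage-$j$ regret is its regret, and its stage-1 regret is at least the regret of the second instance. □

**Corollary 6.** *Let $\mathcal F$ be online learnable. Fix $0<\omega_1\le\dots\le\omega_L\le1$ and $0<b_1\le\dots\le b_L$. Let $w_j=\lfloor\omega_jn\rfloor$ and*
$$\Gamma=\max_j\ \frac{\omega_j}{b_j}\,D\big(b_j/b_1,\lfloor1/\omega_j\rfloor\big).$$
*For all large $n$, the budgets $68Lb_jn$ are achievable if $\Gamma\le1$, and the budgets $b_jn$ are not achievable if $\Gamma>17$.*

*Proof.* We have $S=o(n)$, so $\eta_j\to0$. Also $m_j=\lfloor1/\omega_j\rfloor$ for large $n$. Apply Theorem 4 with budgets $2b_jn$, and Theorem 5 with budgets $b_jn$. □

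### 4.3 When Adaptation Is Possible

Points $z_1,\dots,z_d$ form an *$(\alpha,\eta)$-sequence* if there are $f^0,\dots,f^d\in\mathcal F$ such that, for each $r\in[d]$,
$$f^r(z_r)\ge f^0(z_r)+\alpha,\qquad |f^r(z_s)-f^0(z_s)|\le\eta\quad\text{for all }s<r.$$
The *upper eluder dimension* $\dim^+(\alpha)$ is the supremum of the lengths $d$ for which such a sequence exists for every $\eta>0$. Unlike the eluder dimension [21], it counts only upward surprises.

**Lemma 7.** *Let $\alpha>0$. (a) For all $\eta>0$, $D(\lambda,m,\eta)\ge\alpha\min\{\lambda,m,\dim^+(\alpha)\}$.*

*(b) If $\dim^+(\alpha)<\infty$, there is $\eta_\alpha>0$ such that $D(\lambda,m,\eta)\le2\alpha m+\dim^+(\alpha)$ for all $\lambda$, $m$, and $\eta\le\eta_\alpha$.*

*Proof.* (a) Take an $(\alpha,\eta/m)$-sequence of length $d=\min\{m,\dim^+(\alpha)\}$. Place the nodes $(z_r,f^0(z_r),f^r(z_r))$ along the all-down path. After an up step at node $r$, continue with zero-gap nodes labeled by $f^r$. After $d$ down steps, do the same with $f^0$. Every path is consistent and costs at least $\lambda\alpha$ or $d\alpha$.

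(b) Choose $\eta_\alpha\le\alpha/2$ so that no $(\alpha,2\eta_\alpha)$-sequence is longer than $\dim^+(\alpha)$. In a tree with consistent paths, let $f^0$ fit the all-down path. For each node on this path with gap at least $2\alpha$, take a function that fits a path stepping up at that node. These functions show that the points of those nodes form an $(\alpha,2\eta)$-sequence. So the all-down path costs at most $2\alpha m+\dim^+(\alpha)$. □

Theorem 5 and part (a) show that achievable budgets obey
$$B_1<\frac{\alpha w_j}{17}\quad\Longrightarrow\quad B_j\ge\frac{\alpha w_j}{17}\min\{m_j,\dim^+(\alpha)\}.\tag{9}$$

Fix $K,L\ge2$. Call $\mathcal F$ *stage-adaptive* if there is a function $\varphi$, with $\varphi(\delta)\to0$ as $\delta\to0$, that has the following property. For every horizon and all delays, some algorithm has $R(n)\le n\varphi(w_j/n)$ for every $j$ and every instance exposed at stage $j$. This asks only for sublinear regret whenever the exposing stage has sublinear delay.

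**Theorem 8.** *An online learnable class is stage-adaptive if and only if $\dim^+(\alpha)<\infty$ for all $\alpha>0$.*

*Proof.* Suppose that the class is stage-adaptive and $\dim^+(\alpha)=\infty$. Fix $m$, and let $n$ grow through multiples of $m$, with $w_1=1$ and $w_j=n/m$ for $j\ge2$. The budgets $B_1=\max\{1,n\varphi(1/n)\}=o(n)$ and $B_j=\max\{B_1,n\varphi(1/m)\}$ are achievable. For large $n$, (9) gives $B_2\ge\alpha n/17$. So $\varphi(1/m)\ge\alpha/17$ for every $m$, which is a contradiction.

Conversely, suppose that all the dimensions are finite. For $\delta\in(0,1]$, let
$$\psi(\delta)=\sup\{D(\lambda,m,\eta)/m:\ \lambda\ge1,\ m\ge\lfloor1/\delta\rfloor,\ \eta\le56\delta\}.$$
This function is nondecreasing, and it tends to $0$ as $\delta\to0$ by Lemma 7(b). Let $\delta_n=\sqrt{S/n}\to0$. We may ignore the finitely many $n$ with $\delta_n>1$.

Run FunTree with the longer delays $\bar w_j=\max\{w_j,\lceil n\delta_n\rceil\}$, by holding back feedback. Then $56S/\bar w_j\le56\delta_n\le56\bar w_j/n$. So the budgets $B_j=S+n\psi(\bar w_j/n)$ satisfy the assumption of Theorem 4, and
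$$R_j(n)/n\le34L\big(\delta_n^2+\psi(\bar w_j/n)\big).$$
If $w_j/n\le\delta$, then $n\ge1/\delta$ and $\bar w_j/n\le\delta+\delta_n$. So the right side tends to $0$ uniformly as $\delta\to0$. □

### 4.4 Discussion

- The obstruction comes from not knowing the stage. If it is known, FunTree can use that stage alone, with $\lambda=1$. Lemma 1(b), applied to the regression algorithm, gives $D(1,m,\eta)\le2\sqrt{m(\rho(m)+\eta)}$. The second half of the last proof then works for every online learnable class.
- Up to the factor $O(L)$, the constraint on each stage involves only its own budget and the smallest one.
- The two instances in Theorem 5 differ only in the conversions of the default arm. If conversions are reported after a total delay $W$ with $w_j\le W<n$, the theorem holds with $W$ in place of $n$, since no such report arrives in the first $W$ rounds.
- Theorem 4 does not assume exposure. Through (1), it bounds the regret of every instance by the best choice of $j$ and $\kappa$.

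### 4.5 Analysis of FunCount

**Theorem 9.** *Let $\mathcal F$ be finite, and let each context be drawn from a fixed distribution, independently of the past. Let $\beta'=3\log(|\mathcal F|Ln^2)$, $H=1+\log n$, and $\tau=\sqrt{nL\beta'/(4KH)}$. Then, for all $j$ simultaneously, FunCount has*
$$R_j(n)\le2\sqrt{KLn\beta'H}+Kw_j+1 .$$

*Proof.* Write $\mu_{i,j}(x)$ for the activity probabilities in context $x$, and let $e_{i,j,t}(x)=|\hat\mu_{i,j,t}(x)-\mu_{i,j}(x)|$. Apply the argument of Lemma 3 to each fixed $f\in\mathcal F$, averaging (4) also over the fresh context. Take a union bound over functions, stages, and prefixes. The least-squares fit has $\sum_sX_s\le0$. So with probability at least $1-1/n$, for all $t$ and $j$,
$$\sum_{s\le t-w_j}\mathbb E_x\,e_{\pi_s(x),j,t}(x)^2=\mathbb E_x\sum_iN_{i,j,t}(x)\,e_{i,j,t}(x)^2\le\beta'.$$
Let $\xi_t(x)=\sum_{i,j}N_{i,j,t}(x)e_{i,j,t}(x)^2/(4\tau)$. Then $e_{i,j,t}\le\tau/N_{i,j,t}+\xi_t$ pointwise, and $\mathbb E_x\xi_t\le L\beta'/(4\tau)$ on the event above.

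Let $v(x)=\max_i\mu_{i,L}(x)$, so that $\mu_t^*\le v(x_t)$. Since $\mu_{i,k}\ge\mu_{i,L}$ for all $k$, the largest index in context $x$ is at least $v(x)-\xi_t(x)$. It is attained by $i=\pi_t(x)$, whose index is at most $\mu_{i,j}(x)+2\tau/N_{i,j,t}(x)+\xi_t(x)$. Therefore
$$\big(v(x)-\mu_{\pi_t(x),j}(x)\big)_+\le\min\Big\{1,\frac{2\tau}{N_{\pi_t(x),j,t}(x)}\Big\}+2\xi_t(x).$$
Fix $x$ and $i$. In the $r$-th round with $\pi_t(x)=i$, we have $N_{i,j,t}(x)\ge r-w_j$. So the first term sums over $t$ to at most $K(w_j+2\tau H)$. Since $x_t$ is independent of $\pi_t$, averaging over $x$ gives
$$R_j(n)\le Kw_j+2K\tau H+nL\beta'/(2\tau)+1 .$$
The choice of $\tau$ completes the proof. □

## 5 RELATED WORK

Splitting a delayed problem into interleaved undelayed ones goes back to [23]. Our threads randomize this construction, and the median removes the effect of those with poor labels. Additive delay terms are known for stochastic bandits [13], generalized linear bandits [12], and linear bandits with a fixed action set, including loss-dependent delays [22]. Delayed contextual bandits with general function classes are studied in [15]. Without contexts, [9] obtains bounds that need no feedback from the optimal arm. Intermediate, evolving, and progressively revealed observations are studied in [5], [3], and [25]. To our knowledge, none of these works characterizes which guarantees for different stages are compatible.

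For $\lambda=1$ and $\eta=0$, our dimension is the finite-depth version of the tree dimensions of [17] and [2]. Trade-offs between two types of mistakes appear in apple tasting [11, 20], for binary labels without noise or delay. The eluder dimension [21] was introduced to analyze optimism, and it also enters lower bounds on gap-dependent regret [8]. Classes of indicator type [6] and rectified linear units [16] are known hard cases for optimism. Without a funnel, other algorithms avoid this difficulty [7], whereas (9) applies to all algorithms. Regret frontiers have been found for favored arms [14] and for model selection [18]. There the conflict concerns exploration. Here the class is known, and the proof of Theorem 5 would be unchanged if the delayed outcome of one non-default arm were revealed in every round.

## 6 EXAMPLES

We evaluate the bounds on several classes.

*Finite classes with a known stage:* For a convex loss in $[0,1]$, the exponentially weighted average of $N$ experts with learning rate 1 has loss at most $(L^*+\log N)/(1-e^{-1})$, where $L^*$ is the loss of the best expert [4, Theorem 2.4]. So Lemma 1(b) gives $D(1,m,\eta)\le4(\eta+\log|\mathcal F|)$. By Theorem 4, a known exposing stage permits regret $O(S+w_j\log|\mathcal F|)$.

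*Binary classes:* Let $\mathcal F$ be $\{0,1\}$-valued and $\eta<1/2$. Rounding the labels of a consistent sequence recovers the function values. So Lemma 1 gives
$$D(\lambda,m,\eta)\le2D(\lambda,m,0)+2\lambda\eta .$$
Suppose that $B_1\ge S$ and all delays exceed $112S$. If $B_j\ge w_jD(B_j/B_1,m_j,0)$ for all $j$, then the budgets $114B_j$ satisfy the assumption of Theorem 4. By Theorem 5, this condition is also necessary up to a factor of 17.

*Rare wins and rare losses:* Let $\mathcal Z=[n]$, and let $\mathcal F$ consist of $0$, $1$, and the indicators of single points. Take $K=L=2$, $w_1=1$, and $w_2=\lceil n^{2/3}\rceil$. An agent that knows the exposing stage has regret $\tilde O(\sqrt n)$ if it is the first, and $\tilde O(n^{2/3})$ if it is the second. However, $\dim^+(1)\ge n$, so (9) gives
$$B_1<n^{2/3}/17\quad\Longrightarrow\quad B_2\ge n/34 .$$
Now replace every $f$ by $1-f$, which leaves the usual eluder dimension unchanged. With $\eta=0$, an all-down path has at most two positive gaps, so $D(\lambda,m,0)\le2$. By the previous two paragraphs, both guarantees are now achievable together.

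*One rectified unit:* Let $\mathcal F$ consist of $1$ and the functions $(\langle\theta,z\rangle-1/2)_+$, with $\theta$ and $z$ in the unit ball of $\mathbb R^d$. There are $e^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$, so $\dim^+(1/2)\ge e^{\Omega(d)}$. By (9), any $B_1<w_j/34$ forces $B_j=\Omega(\min\{n,e^{\Omega(d)}w_j\})$.

*Linear models:* Let $\mathcal Z$ be the unit ball of $\mathbb R^d$. Let $\mathcal F$ consist of $1$ and the functions $1/2+\langle\theta,z\rangle$ with $\|\theta\|\le1/2$.

**Proposition 10.** *Let $m\ge d$, $0<\eta\le1$, and $d'=d(1+2\log_2m)$. Then*
$$\tfrac13\min\{d,\sqrt{\lambda d}\}\le D(\lambda,m,\eta)\le12\min\{d',\sqrt{\lambda d'}\}+2\lambda\eta+16 .$$

*Proof.* For the lower bound, let $s=\lceil d/\lambda\rceil$. Present the basis vectors in order, with labels $1/2$ and $1/2+1/(2\sqrt s)$. Switch to zero-gap nodes at $z=0$ after $s$ up steps or $d$ steps in total. Every path is realized exactly and costs at least $d/(2\sqrt s)\ge\frac13\min\{d,\sqrt{\lambda d}\}$.

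For the upper bound, we construct a predictor for Lemma 1(b), using uncertainty weights in the spirit of [10]. Predict $1$ until $\sum(1-y)>\eta$, at a loss of at most 2. From then on, the fitting function $f$ must be linear, with some parameter $\theta$. Start with $\hat\theta=0$ and $A=I$. At a point $z$ with label $y$, let
$$\sigma=\|z\|_{A^{-1}}\le1,\qquad \hat y=1/2+\langle\hat\theta,z\rangle,\qquad\epsilon=|y-f(z)|,$$
and let $r$ be $y-\hat y$ clipped to $[-3\sigma,3\sigma]$. If $\sigma\le1/m$, predict $\hat y+3\sigma$ and do not update. Otherwise predict $\hat y+\kappa\sigma$, for a parameter $\kappa>0$, and update with $\nu=1/(\eta\sigma)$:
$$A\leftarrow A+\nu zz^\top,\qquad\text{then}\qquad\hat\theta\leftarrow\hat\theta+\nu rA^{-1}z .$$

Let $V=\|\theta-\hat\theta\|_A^2$, which starts at most $1/4$. While $V\le9$, we have $|f(z)-\hat y|\le3\sigma$. So $\hat y+r$ is within $\epsilon$ of $y$, and within $\min\{\epsilon,6\sigma\}$ of $f(z)$. By completing the square, an update changes $V$ by
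$$\nu(\hat y+r-f(z))^2-\frac{r^2}{1/\nu+\sigma^2}\le\frac{6\epsilon}\eta-\frac{r^2}{2\sigma}.$$
Since $\sum\epsilon\le\eta$, we get $V\le6.25$ throughout, and $\sum r^2/\sigma\le13$ over the updates. Each update multiplies $\det A$ by $1+\sigma/\eta\ge(1+1/\eta)^\sigma$, while $\det A\le(1+m^2/\eta)^d$. So $\sum\sigma\le d'$ over the updates.

Replacing each $y$ by $\hat y+r$ changes the total loss by at most $\lambda\eta$. After this replacement, the rounds without updates lose at most 6 in total. An update round loses at most $6\sigma$ if $\kappa=3$, and at most $2\kappa\sigma+\lambda r^2/(4\kappa\sigma)$ for any $\kappa$. Take the better of $\kappa=3$ and $\kappa=\sqrt{\lambda/d'}$. The total loss is at most $8+\lambda\eta+6\min\{d',\sqrt{\lambda d'}\}$. □

Suppose that $B_1\ge S$ and all delays lie in $[56S,n/d]$. Scaling all budgets leaves each $\lambda_j$ unchanged. So, up to a factor $O(L\log n)$, Theorems 4 and 5 show that budgets are achievable exactly when
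$$B_j\ge d\,w_j\min\{1,\ w_j/B_1\}\quad\text{for all }j.$$
A delay $w_j$ costs $\sqrt d\,w_j$ if nothing better is promised for earlier stages. It costs $dw_j$ once $B_1\le w_j$. In between, the frontier is the hyperbola $B_1B_j=dw_j^2$.

## 7 CONCLUSIONS AND OPEN PROBLEMS

Adaptation to the best stage extends to general finite classes when users are i.i.d. For arbitrary users, it has a price given by the trade-off dimension, and it is possible exactly when the upper eluder dimension is finite at every scale.

Three questions remain. First, we do not know whether the factor $L$ between our bounds is necessary. Second, the two bounds use different tolerances, so for a general class and delays $o(n)$ they need not match. Third, FunTree is not computationally efficient, and it is open whether the frontier can be reached with regression oracles alone.
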